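# Voltage Magnitudes as Nodal Prices: Line-Constrained Optimal Load Control without Communication in Linearized Power Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency-based load control balances a power network at least cost without communication, but it ignores line limits. The known controllers that enforce these limits optimally exchange messages between buses. We show that no messages are needed in the linearized lossless model, because its reactive power flow equations are the network optimality conditions of the line-constrained problem. In our scheme, each limited line has a continuously adjustable tap changer driven by its own flow, at least one voltage regulator integrates its local frequency, and each load responds to its local frequency and voltage. For every connected network, with strongly convex costs and strictly feasible limits, every trajectory restores the nominal frequency and converges to the constrained optimum. The voltages approach the nodal prices, and no device needs a network model. With $k$ limited lines, $k+1$ voltage actuators suffice. Under a topological condition, $k+1$ signals are also necessary for any frequency-restoring optimal scheme that tolerates vanishing measurement errors and has a limit continuous in the costs. We extend global convergence to resistive linearized networks with fast storage at each bus. For the nonlinear lossless AC equations we prove convergence for small disturbances and nondegenerate quadratic instances, when every bus regulates its voltage using data on its own lines.

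## I. Introduction

After a disturbance, a power system must rebalance generation and load, restore its frequency, and bring its line flows within their limits. Controllable loads can help with all three tasks. They are numerous and dispersed, so one would like each of them to act on local measurements alone.

Zhao, Topcu and Low [1] showed how to do this for the first task (see also [2]). If every load equates its marginal disutility with the local frequency deviation, the swing dynamics solve an *optimal load control (OLC)* problem, with frequency as the price. They left three extensions open: line capacities, voltage and reactive power, and distribution networks.

Line capacities change the problem, because congestion gives different buses different prices while the steady-state frequency is the same everywhere. The line-constrained problem has since been solved by controllers that exchange prices or virtual phase angles between neighboring buses [3]–[6]. The closest result is that of Mallada, Zhao and Low [4], who prove global convergence on arbitrary networks with a communicating agent at every bus. The communication-free controllers in [7], [8] do not enforce line limits, and achieve either frequency restoration or optimality only approximately. Liu and Dvorkin [9] recently derived a single-area price from frequency, and proposed computing locational prices from bus frequencies as future work.

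In this paper we show that the network already contains the means to distribute nodal prices. The equations that relate nodal prices to the shadow prices of lines are the equations that relate voltage magnitudes to tap positions. If each tap changer moves in response to the overload of its own line, the network therefore presents every load with its price. We prove that the resulting closed loop converges globally in the linearized lossless model, with gains that each device tunes for itself (Theorem 2). We also prove, for a broad class of schemes, that frequency and real power measurements do not suffice, and that our number of additional signals is the smallest possible (Theorem 3). Theorems 4 and 5 treat resistive lines and nonlinear power flow under additional hypotheses.

Several ingredients have precedents. Baker and Gangammanavar [10] observed that locational marginal prices obey the laws of a fictitious DC circuit, in the tradition of adjoint networks [11]. We realize such a circuit in the grid itself and close the loop through the swing dynamics. Voltage has been used to regulate frequency through voltage-sensitive loads [12], and to carry encoded messages in DC microgrids [13]. Our tap law is an augmented-Lagrangian multiplier update, as in [14], and our decreasing gains follow the idea of adaptive low-gain integral control [15]. The lower bound adapts the message-space argument of Mount and Reiter [16]. A related limitation of local voltage control is proved in [17].

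Section II states the model and the problem. Section III presents the controller and the main results, and Section IV proves convergence. Section V treats a ring, resistive networks and the nonlinear equations. Section VI concludes, and the remaining proofs are in Section VII.

## II. Problem formulation

We write $\mathbf 1$ for the vector of ones, $|\cdot|$ for the Euclidean norm, and $[x]_a^b$ for the projection of $x$ onto $[a,b]$. All variables are deviations from nominal values.

### A. Transmission network model

The network is a connected, arbitrarily oriented graph $(\mathcal V,\mathcal E)$ with $N$ buses and incidence matrix $C$. Its lines are lossless, with susceptances $B=\operatorname{diag}(B_e)\succ0$, and $L:=CBC^T$. As in [1], the angles $\theta$, frequencies $\omega$ and real flows $P$ obey

$$\dot\theta=\omega,\qquad M\dot\omega=P^m-d-D\omega-CP,\qquad P=BC^T\theta. \tag{1}$$

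Here $M$ and $D$ are positive diagonal matrices, $P^m$ is a constant disturbance, and $d$ is the vector of controllable loads. Angles are taken modulo a common shift. Uncontrolled loads do not depend on voltage.

We also keep the reactive power equations, which [1] omits. Let $\mathcal K\subseteq\mathcal E$ be the set of lines with flow limits. Each $e\in\mathcal K$ has a continuously adjustable tap changer at its sending end.

Fix a scale $\varepsilon>0$ known to all devices. The voltage magnitude deviation at bus $j$ is $\varepsilon v_j$, the tap on line $e$ lowers the sending-end voltage by $\varepsilon\mu_e$, and the reactive flow is $\varepsilon Q_e$. With $\mu_e:=0$ for $e\notin\mathcal K$,

$$Q=B(C^Tv-\mu). \tag{2}$$

The flow equations in (1)–(2) are the linearization of the lossless AC equations at the flat voltage profile [18]. At other operating points they are the usual decoupled approximation.

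The buses in a nonempty set $\mathcal R$ regulate their voltages, so $v_j$ is a control variable for $j\in\mathcal R$. The other buses keep their nominal reactive injections:

$$(CQ)_j=0,\qquad j\notin\mathcal R. \tag{3}$$

Proper principal submatrices of $L$ are invertible, so (2)–(3) determine $v$ and $Q$ linearly from $(v_{\mathcal R},\mu)$. The *state* is $\chi:=(\theta,\omega,v_{\mathcal R},\mu)$.

### B. Optimal load control with line limits

We seek the least costly loads that balance the network at nominal frequency within the line limits.

**LOLC**

$$\begin{aligned}\min_{\underline d\le d\le\overline d,\ \theta,\ P}\quad&c(d):=\sum_jc_j(d_j)\\ \text{subject to}\quad&CP=P^m-d,\qquad B^{-1}P=C^T\theta,\\&\underline P_e\le P_e\le\overline P_e,\quad e\in\mathcal K.\end{aligned} \tag{4}$$

All bounds are finite. A bus without controllable load has $\underline d_j=\overline d_j$, and several loads at one bus are represented by their least total cost. Two conditions are in force throughout.

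**C0:** Each $c_j$ is Lipschitz on $[\underline d_j,\overline d_j]$, and $c_j(x)-x^2/(2\alpha)$ is convex there for some $\alpha>0$.

**C1:** Some feasible point satisfies all line limits strictly and has at least one load strictly inside its range.

Define

$$\Phi_j(\lambda):=\max_{\underline d_j\le x\le\overline d_j}\{\lambda x-c_j(x)\},$$

and let $\varphi_j(\lambda)$ be the maximizer. By C0, $\varphi_j=\Phi_j'$ is bounded, nondecreasing and $\alpha$-Lipschitz. The control law of [1] is $d_j=\varphi_j(\omega_j)$.

## III. Load control and reactive power flow as primal-dual solution

### A. Key results

Let $S(\mu):=\sum_{e\in\mathcal K}S_e(\mu_e)$, where $S_e(\mu_e):=\max\{\mu_e\underline P_e,\mu_e\overline P_e\}$. The Lagrangian of *LOLC* is

$$c(d)+\lambda^T(P^m-d-CP)+\pi^T(B^{-1}P-C^T\theta)+\mu^TP-S(\mu).$$

The *nodal price* $\lambda_j$ is the marginal cost of absorbing an extra injection at bus $j$. It is the locational marginal price with its sign reversed. Put

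$$y_e:=P_e-[P_e+\mu_e]_{\underline P_e}^{\overline P_e},\qquad e\in\mathcal K.$$

The equation $y_e=0$ expresses both the line limit and complementary slackness. The optimality conditions are thus the equalities in (4) together with

$$d=\varphi(\lambda),\qquad y=0,\qquad\pi=B(C^T\lambda-\mu),\qquad C\pi=0. \tag{5}$$

With $\lambda=v$ and $\pi=Q$, the last two conditions are the reactive flow equation (2) and reactive power balance. This suggests the controller

$$d_j=\varphi_j(\omega_j+v_j),\qquad j\in\mathcal V, \tag{6}$$

$$\dot\mu_e=k_ey_e,\qquad e\in\mathcal K, \tag{7}$$

$$T_j\dot v_j=k_j\omega_j-(CQ)_j,\qquad j\in\mathcal R, \tag{8}$$

with positive gains $k_e,k_j$ and arbitrary constants $T_j>0$. A load measures its frequency and voltage. A tap changer measures the real flow through it. A regulator measures its frequency and the net reactive injection at its bus.

Let $\mathcal Z^*$ be the set of states at which $\omega=0$, the point $(d,\theta,P)$ solves *LOLC*, and $(\lambda,\pi,\mu)=(v,Q,\mu)$ satisfies (5).

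**Theorem 1.** *LOLC* has unique optimal loads $d^*$ and flows $P^*$. The set $\mathcal Z^*$ is nonempty and equals the set of equilibria of (1)–(3), (6)–(8).

To avoid any dependence on network data, each device can reduce its gain according to the error it has accumulated:

$$k_e(t)=\kappa_e\Big(1+\int_0^ty_e^2\Big)^{-2/3},\qquad k_j(t)=\kappa_j\Big(1+\int_0^t\omega_j^2\Big)^{-1/3}. \tag{9}$$

**Theorem 2.** Consider the closed loop (1)–(3), (6)–(8) under C0 and C1.

1) With the gains (9), for all $\kappa_e,\kappa_j>0$ and every initial state, $\chi(t)$ is bounded and approaches $\mathcal Z^*$. In particular,
$$\omega(t)\to0,\qquad d(t)\to d^*,\qquad P(t)\to P^*,$$
and $(v,Q,\mu)$ approaches the set of optimal multipliers. The gains have positive limits.

2) There is $\gamma>0$, depending only on $\alpha$ and the network data $(C,B,M,D,\mathcal K,\mathcal R,T_j)$, such that the same convergence holds for all constant gains with
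$$0<k_j\le\gamma,\qquad0<k_e\le\gamma\min_{j\in\mathcal R}k_j. \tag{10}$$

3) Fix gains satisfying (10), and add locally bounded measurable errors $\eta(t)$ to the measurements in (6)–(8). For every $\delta>0$ there is $\eta_0>0$ such that $\limsup|\eta(t)|\le\eta_0$ implies $\limsup\operatorname{dist}(\chi(t),\mathcal Z^*)\le\delta$. Hence errors that tend to zero do not prevent convergence to $\mathcal Z^*$.

With one regulator, the controller uses $|\mathcal K|+1$ actuators besides the loads. To show that this number cannot be reduced, we compare it with a much larger class of schemes.

An *$n$-signal scheme* for the plant (1), started at rest, has $n$ real auxiliary signals $s$, each set by one bus. Bus $j$ computes $d_j$ and its own signals by an arbitrary causal rule, from its measurement of the history of the *entire* vector $(\omega,P,s)$. The rule may depend on all problem data except the costs of the other buses.

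Let *LOLC*$(w)$ be (4) with $P^m$ replaced by $P^m-wD\mathbf 1$. This is the allocation problem at a steady frequency deviation $w$. A scheme is *exact* on a parametrized class of costs if:

- **(a)** On every trajectory whose measurement errors tend to zero, $d$ and $s$ converge, the frequencies converge to some $w\in[-1,1]$, and the limit of $d$ solves *LOLC*$(w)$.
- **(b)** An error-free trajectory exists, and its limit $(w,s)$ is continuous in the cost parameters.

**Theorem 3.** Suppose that $\mathcal K$ consists of $k\ge1$ lines and contains no cycle, and that every bus has a neighbor outside its own component of $(\mathcal V,\mathcal K)$. Then there are a disturbance, load and line limits, and a box $\mathcal A\subset\mathbb R^N$ for which the following hold on the class of costs $c_j(x)=x^2/2+g_jx$, $g\in\mathcal A$.

1) Every exact scheme has $n\ge k$.

2) Every exact scheme that restores the frequency ($w=0$) has $n\ge k+1$.

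3) The controller (6)–(8), with one regulator and gains (10), is exact, restores the frequency, and has $n=k+1$.

For $k=1$, the hypothesis says only that neither end of the limited line is a leaf.

### B. Implications

1) *Every multiplier is a physical quantity.* Voltages are the nodal prices, and tap positions are the shadow prices of the line limits. The circulating reactive flows are the multipliers of Kirchhoff's voltage law for the real flows.

2) *No messages and no network model.* Under (6)–(9), no device knows the topology, a susceptance, an inertia, a damping constant or the disturbance. A bus with no controllable load, tap changer or regulator needs no equipment, since Kirchhoff's laws relay the prices through it.

3) *Frequency is not enough.* Take $n=0$ in Theorem 3. One limited line not incident to a leaf rules out exact control, even if every bus measures all frequencies and real flows, and even if the frequency need not be restored.

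4) *The choice of $\varepsilon$.* The closed loop does not depend on $\varepsilon$, so the physical voltage, tap and reactive flow deviations are $O(\varepsilon)$ uniformly in time. On the other hand, a voltage measurement error enters (6) divided by $\varepsilon$.

5) *Scope.* Load limits hold at all times, and line limits hold asymptotically. Regulators must let their voltages follow (8). Hard limits on voltages and taps are not modeled, and neither are the inter-area schedules treated in [4].

## IV. Convergence analysis

The quadratic Lyapunov argument of [1] does not carry over directly. A tap changes the prices of distant loads, and their response reaches its line only through the swing transients. We therefore combine a dual objective with a measure of those transients. In Lemmas 1 and 2 there are no measurement errors, the gains may vary in time, and all constants depend only on $\alpha$ and the network data. Derivatives are taken for almost every $t$.

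Set $T_j=k_j=0$ for $j\notin\mathcal R$, and let $T:=\operatorname{diag}(T_j)$ and $u_j:=k_j\omega_j$. Then (3) and (8) read $T\dot v=u-CQ$. Write $\bar T:=\sum_jT_j$ and $\bar D:=\sum_jD_j$.

Define the $|\mathcal K|\times N$ matrix $H$ by requiring, for all $\mu\in\mathbb R^{\mathcal K}$,

$$LH^T\mu=CB\mu,\qquad\mathbf 1^TTH^T\mu=0. \tag{11}$$

Split the voltage as

$$v=\psi+z,\qquad\psi:=\sigma\mathbf 1+H^T\mu,\qquad\sigma:=\mathbf 1^TTv/\bar T.$$

Then $\dot\sigma=\mathbf 1^Tu/\bar T$ and $Lz=CQ$. The vector $z$ lies in the subspace

$$\mathcal N:=\{z:\ \mathbf 1^TTz=0,\ (Lz)_j=0\text{ for }j\notin\mathcal R\}.$$

The form $z^TLz$ is positive definite on $\mathcal N$ because $\mathbf 1\notin\mathcal N$. So is $z^TTz$, because $z\in\mathcal N$ and $z_{\mathcal R}=0$ imply $z^TLz=0$.

Next define the steady state of (1) and (6) when $v$ is frozen at $\psi$:

$$\bar d=\varphi(\psi+\bar w\mathbf 1),\qquad L\bar\theta=P^m-\bar d-\bar wD\mathbf 1,\qquad\mathbf 1^T\bar\theta=0,\qquad\bar P=BC^T\bar\theta. \tag{12}$$

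Here $\bar w$ is the unique root of $\sum_j\varphi_j(\psi_j+w)+\bar Dw=\mathbf 1^TP^m$. The left side increases in $w$ with slope at least $\bar D$. Hence $\bar w,\bar d,\bar\theta,\bar P$ are Lipschitz functions of $(\sigma,\mu)$. They are also bounded, because $\varphi$ is.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The tracking error is

$$\xi:=(\tilde\theta,\tilde\omega,z),\qquad\tilde\theta:=\Pi\theta-\bar\theta,\qquad\tilde\omega:=\omega-\bar w\mathbf 1.$$

The change of coordinates $\chi\mapsto(\sigma,\mu,\xi)$ and its inverse are Lipschitz. Put $\nu:=|u|+|\dot\mu|$.

**Lemma 1.** There is a positive definite quadratic form $U(\xi)$ with $\dot U\le-|\xi|^2+O(\nu^2)$.

*Proof:* The derivatives of $\psi,\bar w,\bar\theta$ are $O(\nu)$. Also $d-\bar d=A(\tilde\omega+z)$ for a diagonal matrix $A(t)$ with entries in $[0,\alpha]$. Therefore

$$\begin{aligned}\dot{\tilde\theta}&=\Pi\tilde\omega+O(\nu),\\M\dot{\tilde\omega}&=-(D+A)\tilde\omega-Az-L\tilde\theta+O(\nu),\\T\dot z&=-Lz+O(\nu).\end{aligned}$$

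Let $U_1:=\frac12\tilde\omega^TM\tilde\omega+\frac12\tilde\theta^TL\tilde\theta$, $U_2:=\tilde\theta^TM\tilde\omega$ and $U_3:=\frac12z^TTz$. By Young's inequality there are $a,b>0$ such that, up to terms $O(|\xi|\nu)$,

$$\begin{aligned}\dot U_1&=-\tilde\omega^T(D+A)\tilde\omega-\tilde\omega^TAz\le-a|\tilde\omega|^2+b|z|^2,\\\dot U_2&=(\Pi\tilde\omega)^TM\tilde\omega-\tilde\theta^T\big((D+A)\tilde\omega+Az+L\tilde\theta\big)\le-a|\tilde\theta|^2+b|\tilde\omega|^2+b|z|^2,\\\dot U_3&=-z^TLz\le-a|z|^2.\end{aligned}$$

Choose $m_2\in(0,a/(2b)]$ so small that $U_1+m_2U_2$ is positive definite in $(\tilde\theta,\tilde\omega)$. Choose $m_3$ with $m_3a>b+m_2b$. The derivative of $U_1+m_2U_2+m_3U_3$ is then at most $-a'|\xi|^2+O(|\xi|\nu)$ for some $a'>0$. Young's inequality and a rescaling give the claim. ■

Define the dual objective

$$F(\sigma,\mu):=\min_w\Big\{\sum_j\Phi_j(\psi_j+w)-(\psi+w\mathbf 1)^TP^m+\tfrac12\bar Dw^2\Big\}+S(\mu).$$

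The minimum is attained only at $\bar w$. By the envelope theorem, its gradient with respect to $\psi$ is $\bar d-P^m$. Thus $F$ is globally Lipschitz. Let $W:=F+U$ and $\beta:=\bar D/\bar T$.

**Lemma 2.** There is $\Gamma>0$, independent of the gains, such that

$$\dot W\le-\tfrac12|\xi|^2-\sum_{e\in\mathcal K}k_ey_e^2-\beta\sum_{j\in\mathcal R}k_j\omega_j^2+\Gamma\big(|u|^2+|\dot\mu|^2+|\omega_{\mathcal R}||\dot\mu|\big). \tag{13}$$

*Proof:* With $h:=HD\mathbf 1$, equations (11) and (12) give

$$\frac{d}{dt}(F-S)=-(L\bar\theta+\bar wD\mathbf 1)^T\dot\psi=-\bar P^T\dot\mu-\beta\bar w\,\mathbf 1^Tu-\bar w\,h^T\dot\mu.$$

The point $\hat P_e:=P_e-y_e$ is the projection of $P_e+\mu_e$ onto $[\underline P_e,\overline P_e]$, and $\mu_e+y_e$ is the remainder. Hence

$$S_e(\mu_e+y_e)=(\mu_e+y_e)\hat P_e,\qquad S_e(\mu_e)\ge\mu_e\hat P_e. \tag{14}$$

Since $S_e$ is convex and $\dot\mu_e=k_ey_e$,

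$$\frac d{dt}S_e(\mu_e)\le k_e\big(S_e(\mu_e+y_e)-S_e(\mu_e)\big)\le k_ey_e\hat P_e=P_e\dot\mu_e-k_ey_e^2.$$

Adding these relations and using $\bar w=\omega_j-\tilde\omega_j$, we obtain

$$\dot F\le-\sum_ek_ey_e^2-\beta\sum_jk_j\omega_j^2+(P-\bar P)^T\dot\mu+\beta u^T\tilde\omega-\bar w\,h^T\dot\mu.$$

Now $P-\bar P=BC^T\tilde\theta$ and $|\bar w|\le|\omega_{\mathcal R}|+|\xi|$. The last three terms are therefore $O(|\xi|\nu+|\omega_{\mathcal R}||\dot\mu|)$. Add Lemma 1 and apply Young's inequality to $|\xi|\nu$. ■

Define the residual $\rho(\chi):=(|\xi|^2+|y|^2+|\omega_{\mathcal R}|^2)^{1/2}$, which is Lipschitz in $\chi$. From here on, constants may depend on all problem data.

**Lemma 3.** The function $W$ is bounded below and has compact sublevel sets. The zero set of $\rho$ is $\mathcal Z^*$, and $W=-c(d^*)$ on $\mathcal Z^*$. The set $\{\rho\le\rho_0\}$ is compact for some $\rho_0>0$.

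*Proof:* Let $\lambda:=\psi+\bar w\mathbf 1$, so that $L\lambda=CB\mu$. Take the point $(d^\circ,\theta^\circ,P^\circ)$ of C1, with load $i$ in the interior of its range. Let $m>0$ be smaller than the slack of that load and of every line limit.

In the maximum defining $\Phi_j(\lambda_j)$, use the test value $d_j^\circ$ for $j\ne i$ and $d_i^\circ+m\operatorname{sign}\lambda_i$ for $j=i$. Since $\lambda^T(d^\circ-P^m)=-\mu^TP^\circ$ and $S(\mu)-\mu^TP^\circ\ge m|\mu|$, we get

$$F\ge m|\lambda_i|+m|\mu|-\max c.$$

As $\sigma=\lambda_i-\bar w-(H^T\mu)_i$ and $\bar w$ is bounded, there are $a,b>0$ with

$$F\ge a(|\sigma|+|\mu|)-b. \tag{15}$$

This proves the first assertion.

If $\rho=0$, then $\omega=\bar w\mathbf 1=0$, $v=\psi$ and $d=\bar d$. Also $CQ=0$, $L\theta=P^m-d$ and $y=0$, so $\chi\in\mathcal Z^*$. Conversely, on $\mathcal Z^*$ we have $Lz=CQ=0$, so $z=0$. Power balance then gives $\bar w=0$ and $\tilde\theta=0$, so $\rho=0$.

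Finally, $\sum_j\Phi_j(\lambda_j)=\lambda^T\bar d-c(\bar d)$ and (12) give

$$F+c(\bar d)=S(\mu)-\mu^T\bar P-\bar w\,\lambda^TD\mathbf 1+\tfrac12\bar D\bar w^2.$$

By (14) and the Lipschitz continuity of $S$, we have $S(\mu)=\sum_e\mu_e\hat P_e+O(|y|)$. Both $\hat P_e-\bar P_e$ and $\bar w$ are $O(\rho)$, and $\bar w$ is bounded. Hence

$$|F+c(\bar d)|=O\big(\rho\,(1+|\sigma|+|\mu|)\big).$$

On $\mathcal Z^*$ this gives $W=-c(d^*)$. For small $\rho$, comparison with (15) bounds $(\sigma,\mu)$, while $|\xi|\le\rho$. ■

We now prove Theorem 2.

*Proof of 1).* The gains are bounded and the equations for $\chi$ have linear growth, so solutions exist for all $t\ge0$. Let $G_e:=1+\int_0^ty_e^2$ and $G_j:=1+\int_0^t\omega_j^2$. By (9),

$$\int_0^tk_ey_e^2=3\kappa_e(G_e^{1/3}-1),\qquad\int_0^t\dot\mu_e^2\le3\kappa_e^2,$$

$$\int_0^tk_j\omega_j^2=\tfrac32\kappa_j(G_j^{2/3}-1),\qquad\int_0^tu_j^2\le3\kappa_j^2G_j^{1/3}.$$

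Put $G:=\max_{j\in\mathcal R}G_j\ge1$. The Cauchy–Schwarz inequality gives $\int_0^t|\omega_{\mathcal R}||\dot\mu|=O(G^{1/2})$. Integrating (13), we find a constant $b$, independent of $t$, such that

$$W(t)+\tfrac12\int_0^t|\xi|^2+3\sum_e\kappa_eG_e^{1/3}+\tfrac32\beta\Big(\min_{j\in\mathcal R}\kappa_j\Big)G^{2/3}\le b\,G^{1/2}.$$

Since $W$ is bounded below and $2/3>1/2$, the function $G$ is bounded. The same inequality then bounds $W$, $\int|\xi|^2$ and every $G_e$.

Thus the gains have positive limits, $\chi$ is bounded, and $\rho$ is square integrable. Because $\dot\chi$ is bounded, $\rho$ is uniformly continuous in time, so $\rho\to0$. By Lemma 3, every limit point of $\chi(t)$ lies in $\mathcal Z^*$.

*Proof of 2).* Take $\gamma:=\min\{1,\ 1/(4\Gamma),\ \beta/(4\Gamma),\ \beta/(4\Gamma^2)\}$ and write $\underline k:=\min_{j\in\mathcal R}k_j$. Under (10),

$$\Gamma|u|^2\le\frac\beta4\sum_jk_j\omega_j^2,\qquad\Gamma|\dot\mu|^2\le\frac14\sum_ek_ey_e^2,$$

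$$\Gamma|\omega_{\mathcal R}||\dot\mu|\le\frac{\beta\underline k}4|\omega_{\mathcal R}|^2+\frac{\Gamma^2}{\beta\underline k}|\dot\mu|^2\le\frac\beta4\sum_jk_j\omega_j^2+\frac14\sum_ek_ey_e^2.$$

So (13) gives

$$\dot W\le-a\rho^2 \tag{16}$$

for some $a>0$. Again $\chi$ is bounded and $\rho$ is square integrable, and we conclude as in 1).

*Proof of 3).* By (16), $\rho$ vanishes at every minimizer of $W$. Lemma 3 then shows that the set of minimizers is exactly $\mathcal Z^*$. Let $W^*$ be the minimum value.

The errors change the vector field by $O(|\eta|)$, and the local Lipschitz constant of $W$ is $O(1+\rho)$. At every state, the upper directional derivative of $W$ along the error-free field is at most $-a\rho^2$, by (16) and the continuity of $\rho$. Hence, along perturbed trajectories,

$$\dot W\le-a\rho^2+O\big((1+\rho)|\eta|\big)\le-\tfrac a2\rho^2+O(|\eta|+|\eta|^2).$$

Given $\delta$, choose $\delta'>0$ so that $\{W\le W^*+\delta'\}$ lies within distance $\delta$ of $\mathcal Z^*$. Since $\{\rho\le\rho_0\}$ is compact, $\rho$ has a positive lower bound on $\{W\ge W^*+\delta'\}$. Once $|\eta|$ is small enough, $W$ decreases at a fixed positive rate on that set. The trajectory therefore enters $\{W\le W^*+\delta'\}$ and stays there. ■

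## V. Case studies

### A. A four-bus ring

Take the lines $1\to2\to3\to4\to1$ with unit susceptances. Let $P^m=(16,0,0,0)$ and $c_j(x)=x^2/2$, with wide load ranges. Without line limits, the optimum is $d=(4,4,4,4)$ and $P_{12}=6$.

Now impose $|P_{12}|\le1$. Substitution in (4)–(5) shows that the closed loop converges to

$$d=v=(10,-2,2,6),\qquad P=(1,3,1,-5),\qquad\mu_{12}=16,\qquad Q=-4\cdot\mathbf 1.$$

Bus 2 must reduce its load although the network has a surplus. Buses 3 and 4 do not touch the congested line and see the same frequency, yet they must act differently. The tap drives a reactive flow around the ring, and the resulting voltage drops give each bus its price.

### B. Resistive lines

In distribution networks, real and reactive flows are coupled. With impedances $r_e+\mathbf ix_e$, where $r_e\ge0$ and $x_e=1/B_e$, the flow equations linearized at the flat profile are

$$(C^T\theta)_e=x_eP_e-\varepsilon r_eQ_e,\qquad(C^Tv)_e-\mu_e=\frac{r_e}{\varepsilon}P_e+x_eQ_e. \tag{17}$$

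These replace (2) and the last equation of (1). The resistive voltage drop turns out to add the marginal cost of losses to the prices. Consider the problem

$$\min_{d,\theta,P,Q}\ c(d)+\frac1{2\varepsilon}\sum_er_e(P_e^2+\varepsilon^2Q_e^2) \tag{18}$$

subject to $CP=P^m-d$, the first equation of (17), and the load and line limits. The sum in (18) is the ohmic loss, so $\varepsilon$ now also fixes the weight given to losses. Since $Q$ is otherwise free, the feasible set covers all choices of reactive injections and tap positions.

To prove global convergence, we make inertia and damping respond to the price $\omega_j+v_j$. Suppose each bus has fast storage, not subject to the load limits, that draws the additional power

$$M_j\dot v_j+D_j(v_j-\zeta_j),\qquad\text{where }\dot\zeta_j=\omega_j+v_j-\zeta_j. \tag{19}$$

**Theorem 4.** Consider the controller (6)–(8) with the flow equations (17) and arbitrary resistances.

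1) Equilibria exist. Each has $\omega=0$ and solves (18).

2) Suppose there is one regulator, every bus has the storage (19), and $r_e>0$ for all $e\in\mathcal K$. Use $y_e:=P_e-[P_e+\varepsilon\mu_e/r_e]_{\underline P_e}^{\overline P_e}$ in (7), and take constant gains with $k_e\le r_e/(2\varepsilon^2)$. Then every trajectory converges to an equilibrium as in 1), and the storage powers tend to zero.

The gain condition involves only the resistance of the tap's own line.

### C. Nonlinear AC power flow

Consider a lossless AC network with nominal voltages $V_j^0$ and nominal angles satisfying $|\theta_i^0-\theta_j^0|<\pi/2$ on every line. Let every bus regulate its voltage magnitude to $V_j^0\exp(\varepsilon v_j)$, and let the tap ratios be $\exp(-\varepsilon\mu_e)$. The real flow deviation on $e=(i,j)$ is

$$P_e=E_e\sin\vartheta_e-P_e^0, \tag{20}$$

where $P_e^0$ is the nominal flow and

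$$E_e:=\frac{V_i^0V_j^0}{x_e}\exp\big(\varepsilon(v_i-\mu_e+v_j)\big),\qquad\vartheta_e:=\theta_i^0-\theta_j^0+\theta_i-\theta_j.$$

In (8), replace $Q_e$ by

$$\hat Q_e:=E_e\cos\vartheta_e\,(v_i-\mu_e-v_j). \tag{21}$$

Either end of the line can compute (21) from its own voltage and current, given $x_e$ and the nominal voltages at the two ends. This is the calculation made by a line-drop compensator.

Let the *linear instance* be (4) with $B_e=V_i^0V_j^0\cos(\theta_i^0-\theta_j^0)/x_e$ and $c_j(x)=x^2/(2\alpha_j)$. Call it *nondegenerate* if its multipliers are unique, $P_e^*+\mu_e^*\notin\{\underline P_e,\overline P_e\}$ for all $e\in\mathcal K$, and $\alpha_j\lambda_j^*\notin\{\underline d_j,\overline d_j\}$ whenever $\underline d_j<\overline d_j$.

**Theorem 5.** Consider the closed loop with (20)–(21) and $\mathcal R=\mathcal V$.

1) Every equilibrium has $\omega=0$ and meets the line limits. It satisfies the Karush–Kuhn–Tucker conditions of *LOLC* with the flow equations (20), where $E$ is held at its equilibrium value.

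2) Take a nondegenerate linear instance, gains satisfying (10), and a compact set $\mathcal X$ of states. Multiply $P^m$ and all load and line bounds by $\delta$. For all sufficiently small $\delta,\varepsilon>0$, all trajectories starting in $\delta\mathcal X$ converge exponentially to one equilibrium. Its loads are $\delta\,(d^*+O(\delta+\varepsilon))$.

## VI. Conclusion

In the linearized lossless model, optimal load control with line limits and frequency restoration requires no communication network. Tap changers find the shadow prices of their lines, reactive power flows turn these into nodal prices, and loads read the prices from their voltages. Convergence is global and needs no network data. Under the hypotheses of Theorem 3, frequency and real flows cannot do this alone, and the number of added signals is minimal.

Our convergence result for resistive networks uses storage, and the nonlinear result is restricted to small disturbances. Removing these restrictions remains open. So does the treatment of discrete taps, hard voltage limits, and the convergence rate of the self-tuning rule.

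## VII. Appendix

### A. Proof of Theorem 1

The feasible loads form a nonempty compact convex set, and $c$ is continuous and strictly convex. So $d^*$ exists and is unique, and it determines $P^*$. The costs extend to finite convex functions on $\mathbb R$ and the constraints are polyhedral. Hence multipliers exist and (5) characterizes optimality [19, Sec. 28].

At an equilibrium the angle differences are constant, so $\omega=w\mathbf 1$. Summing (3) and (8) over all buses gives $w\sum_jk_j=0$. Thus $\omega=0$ and $CQ=0$. The remaining equilibrium equations are the equalities in (4) and the conditions (5), with $(\lambda,\pi)=(v,Q)$. Conversely, any solution of these conditions gives an equilibrium with $\omega=0$, $v=\lambda$ and $Q=\pi$. ■

### B. Proof of Theorem 3

Let $\Lambda:=\{\sigma\mathbf 1+H^T\mu\}$ be the space of possible price vectors. Since $\mathcal K$ has no cycle, the corresponding columns of $C$ are independent. By (11), $[\mathbf 1\ \ H^T]$ has rank $k+1$. Also by (11), a balanced injection $p=L\theta$ produces the flows $P_{\mathcal K}=Hp$.

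No coordinate vector $\mathbf e_j$ lies in $\Lambda$. Otherwise $L\mathbf e_j=CB\mu$ would sum to zero over the component of $(\mathcal V,\mathcal K)$ that contains $j$. But that sum is the total susceptance from $j$ to buses outside the component, which is positive.

*The instance.* Take $P^m=0$ and line limits $[-1,1]$. For $|w|\le1$, let $d^w=\sigma^w\mathbf 1+H^T\mu^w$ be the unique vector in $\Lambda$ with

$$\mathbf 1^Td^w=-\bar Dw,\qquad H(-d^w-wD\mathbf 1)=\mathbf 1.$$

It exists because the Gram matrix of $[\mathbf 1\ \ H^T]$ is invertible. Choose $b>\max_{|w|\le1}\|\mu^w\|_\infty$ and set

$$\mathcal A_0:=\{a_0\mathbf 1+H^Ta:\ (a_0,a)\in[b,b+1]^{k+1}\}.$$

Let $\mathcal A$ be a compact box containing $\mathcal A_0$. Take load ranges $[-\Delta,\Delta]$, where $\Delta$ exceeds both $\max_{|w|\le1}|d^w|$ and $2\max_{g\in\mathcal A}|g|$.

For $g\in\mathcal A_0$, the gradient of the cost at $d^w$ is

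$$d^w+g=(\sigma^w+a_0)\mathbf 1+H^T(\mu^w+a).$$

Here $\mu^w+a>0$, and every limited line is at its upper limit. So $d^w$ is the solution of *LOLC*$(w)$ for *every* $g\in\mathcal A_0$.

*Proof of 1) and 2).* Suppose an exact scheme has $n<k$, or has $w=0$ and $n<k+1$. A cube of dimension $k+1$ has no continuous injection into a Euclidean space of smaller dimension, by invariance of domain. By (b), two distinct vectors $g,g'\in\mathcal A_0$ therefore have the same error-free limit $(w,s)$. By (a), both runs have the limiting loads $d^w$. Since (1) is a stable linear system with input $d$, they also have the same limiting flows.

Choose $j$ with $g_j\ne g'_j$, and consider the costs

$$g'':=g+(g'_j-g_j)\mathbf e_j\in\mathcal A.$$

Supply bus $j$ with the measurements it received in the run for $g'$. Supply every other bus with the measurements it received in the run for $g$. Each bus repeats its earlier outputs, so $d\to d^w$ and $s$ has the same limit as before.

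The response of (1) to these loads also has the same limiting frequencies and flows as before. The supplied measurements thus differ from the true signals by errors that tend to zero. By (a), $d^w$ solves *LOLC*$(w)$ for $g''$. The load bounds are inactive at $d^w$, so (5) gives $d^w+g''\in\Lambda$. Since $d^w+g\in\Lambda$, it follows that $\mathbf e_j\in\Lambda$, a contradiction.

*Proof of 3).* With one regulator, take $s=(v_{\mathcal R},\mu)$. Then $CQ=0$ identically, and every $v_j$ is a fixed linear function of $s$. So (6)–(8) is a $(k+1)$-signal scheme. Condition C0 holds with $\alpha=1$, and C1 holds at $d=0$. One choice of gains (10) serves all $g\in\mathcal A$.

The optimum $d^*$ is the projection of $-g$ onto the feasible set, so it is continuous in $g$. From $c(d^*)\le c(0)$ we get $|d^*|\le2|g|<\Delta$. Thus $\lambda^*=d^*+g$, and $\lambda^*$ determines $\mu^*$ linearly. The multipliers are therefore unique and continuous in $g$. Theorem 2 now gives (a) and (b) with $w=0$. ■

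### C. Proof of Theorem 4

*Proof of 1).* Problem (18) is feasible by C1, with $Q=0$. Its objective bounds $Q_e$ on the resistive lines, and these values together with $d$ determine $P$ and $\theta$. On lossless lines $Q_e$ does not appear. Hence the minimum is attained, and multipliers exist as in Theorem 1.

Attach the multiplier $v$ to power balance, $\mu$ to the line limits, and $\pi_e$ to $x_eP_e-\varepsilon r_eQ_e-(C^T\theta)_e=0$. Besides feasibility, the optimality conditions are

$$d=\varphi(v),\quad y=0,\quad C\pi=0,\quad(C^Tv)_e-\mu_e=\frac{r_e}\varepsilon P_e+x_e\pi_e,\quad r_e(Q_e-\pi_e)=0.$$

We may take $Q=\pi$, which gives an equilibrium. Conversely, every equilibrium has $\omega=0$ and $CQ=0$, as in Theorem 1. It therefore satisfies these conditions with $\pi=Q$.

*Proof of 2).* With one regulator, say bus 1, we have $CQ=0$ at all times. Put

$$I:=P-\mathbf i\varepsilon Q,\qquad\phi:=\varepsilon v+\mathbf i\theta,\qquad Z:=\operatorname{diag}(r_e+\mathbf ix_e),\qquad p:=CP.$$

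Then (17) reads $ZI=C^T\phi-\varepsilon\mu$, and $CI=p$ is real. Because $x_e>0$, the data $(p,\mu)$ determine $I$, and determine $\phi$ up to a constant. Write $I=I^p+I^\mu$ and $\phi=\phi^p+\phi^\mu$ for the solutions with data $(p,0)$ and $(0,\mu)$.

We need three consequences of reciprocity. Since $CI^\mu=0$,

$$p^T\phi^\mu=(I^p)^T(ZI^\mu+\varepsilon\mu)=(C^T\phi^p)^TI^\mu+\varepsilon\mu^TI^p=\varepsilon\mu^TI^p. \tag{22}$$

Let $\ell:=\sum_er_e|I_e|^2$, and let a superscript $\mathsf H$ denote the conjugate transpose. Taking real parts in $p^T\phi=I^{\mathsf H}(ZI+\varepsilon\mu)$ gives

$$p^Tv=\ell/\varepsilon+\mu^TP. \tag{23}$$

Next, $(I^\mu)^{\mathsf H}ZI^p=0$, while (22) shows that $(I^p)^{\mathsf H}ZI^\mu=2\mathbf i\varepsilon\,\mu^T\operatorname{Im}I^p$. So $(I^p)^{\mathsf H}(Z+Z^{\mathsf H})I^\mu$ is purely imaginary, and

$$\ell=\sum_er_e\big(|I^p_e|^2+|I^\mu_e|^2\big). \tag{24}$$

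Define the positive definite form $J(p):=\frac12\sum_ex_e|I_e^p|^2=\frac12\operatorname{Im}(p^T\phi^p)$. The bilinear form $p^T\phi^{p'}=(I^p)^TZI^{p'}$ is symmetric. Applying (22) to the pair $(p,\dot\mu)$ therefore gives

$$p^T\dot\theta=\dot J+\varepsilon\dot\mu^T\operatorname{Im}I^p. \tag{25}$$

With $\lambda:=\omega+v$, the closed loop is

$$M\dot\lambda=P^m-\varphi(\lambda)-D(\lambda-\zeta)-p,\qquad\dot\zeta=\lambda-\zeta,\qquad\dot\theta=\lambda-v,\qquad\dot\mu_e=k_ey_e, \tag{26}$$

together with $T_1\dot v_1=k_1(\lambda_1-v_1)$. Solving (17) for $Q$ turns $CQ=0$ into a Laplacian equation for $v$ with positive weights $x_e/(r_e^2+x_e^2)$. Hence $v-v_1\mathbf 1$, $P$ and $Q$ are linear in $(\theta,\mu)$. With angles taken modulo a common shift, (26) is an autonomous Lipschitz system. Its equilibria, extended by $v_1=\lambda_1$, are those of part 1) with $\zeta=\lambda=v$.

Let tildes now denote deviations from any one equilibrium. By linearity, (23)–(25) apply to these deviations. For

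$$\Psi:=\tfrac12\tilde\lambda^TM\tilde\lambda+\tfrac12\tilde\zeta^TD\tilde\zeta+J(\tilde p)+\sum_{e\in\mathcal K}\frac{\tilde\mu_e^2}{2k_e}$$

and $\tilde\ell:=\sum_er_e|\tilde I_e|^2$, they give

$$\dot\Psi=-\tilde\lambda^T\tilde d-(\lambda-\zeta)^TD(\lambda-\zeta)-\frac{\tilde\ell}\varepsilon-\varepsilon\dot\mu^T\operatorname{Im}I^{\tilde p}+\sum_{e\in\mathcal K}\tilde\mu_e(y_e-\tilde P_e).$$

The first term is nonpositive because $\varphi$ is monotone. For the last term, $\mu_e+r_ey_e/\varepsilon$ is normal to $[\underline P_e,\overline P_e]$ at $P_e-y_e$. Monotonicity of the normal cone gives $(\tilde\mu_e+r_ey_e/\varepsilon)(\tilde P_e-y_e)\ge0$, so

$$\tilde\mu_e(y_e-\tilde P_e)\le\frac{r_e}\varepsilon y_e(\tilde P_e-y_e)\le\frac{r_e}{2\varepsilon}(\tilde P_e^2-y_e^2).$$

The gain condition gives

$$\varepsilon k_e|y_e||I_e^{\tilde p}|\le\frac{r_e}{4\varepsilon}\big(y_e^2+|I_e^{\tilde p}|^2\big).$$

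Combining these bounds with (24), we obtain

$$\dot\Psi\le-(\lambda-\zeta)^TD(\lambda-\zeta)-\frac1{4\varepsilon}\Big(\tilde\ell+\sum_{e\in\mathcal K}r_ey_e^2\Big).$$

Since $(p,\mu)$ determines $\theta$, the form $\Psi$ is positive definite, and trajectories of (26) are bounded. On an invariant set where $\dot\Psi=0$, we have $\lambda=\zeta$ and $y=0$. Then $\zeta$, $\lambda$ and $\mu$ are constant, so $p$ and $\theta$ are constant too.

By LaSalle's principle, each trajectory has an equilibrium as a limit point. Centering $\Psi$ at that equilibrium shows that the whole trajectory converges to it. Finally $v_1-\lambda_1\to0$, so $\omega\to0$, $\dot v\to0$ and $v-\zeta\to0$. ■

### D. Proof of Theorem 5

*Proof of 1).* Summing (8) gives $\omega=0$ and then $C\hat Q=0$, as in Theorem 1. The latter equation reads

$$C\operatorname{diag}(E_e\cos\vartheta_e)(C^Tv-\mu)=0.$$

This is stationarity in $\theta$ of $c(d)+v^T(P^m-d-CP(\theta))+\mu^TP(\theta)$ at fixed $E$. The other conditions are power balance, $d=\varphi(v)$ and $y=0$, all of which hold at an equilibrium.

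*Proof of 2).* Write the closed loop in the variable $\chi/\delta$. The costs are quadratic and all bounds scale with $\delta$, so (6)–(8) are unchanged. The quantities $P/\delta$ and $\hat Q/\delta$ extend smoothly to $\delta=0$ as functions of $(\chi/\delta,\delta,\varepsilon)$. At $\delta=\varepsilon=0$ they reduce to the flows in (1)–(2). We thus have a family of locally Lipschitz vector fields, continuous in $(\delta,\varepsilon)$, whose member at $(0,0)$ is the closed loop of Theorem 2.

By nondegeneracy, $\mathcal Z^*$ is a single point $\chi^*$. Near $\chi^*$ the family is smooth and its member at $(0,0)$ is affine. By (16) and Lemma 3, $\chi^*$ is asymptotically stable, so the Jacobian there is Hurwitz.

The implicit function theorem gives an equilibrium within $O(\delta+\varepsilon)$ of $\chi^*$. A quadratic Lyapunov function for the Jacobian gives a fixed open ball around $\chi^*$ from which trajectories converge exponentially to that equilibrium, for all small $(\delta,\varepsilon)$.

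At $(0,0)$, every trajectory from $\mathcal X$ enters this ball, by Theorem 2. Continuous dependence on initial states and parameters, together with the compactness of $\mathcal X$, gives the same conclusion for all sufficiently small $(\delta,\varepsilon)$. ■
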